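# The number of rounds in alternating segmentation and dimensionality reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A basis segmentation approximates a sequence of $n$ points in $\mathbb R^d$ by $k$ constant pieces whose values lie in a common subspace of dimension $m<d$. Bingham et al., who introduced the problem, suggest alternating between PCA and dynamic programming until the error stops falling. We determine how many rounds this can take in exact arithmetic. Let $p=m(d-m)$ and $n\ge 1024p$, and let ties between segmentations be broken lexicographically. The worst case over all sequences and all $k$ is
$$(n/p)^{\Theta(p\log (n/p))}$$
rounds, with absolute constants in the exponent. This is $n^{\Theta(\log n)}$ in the plane and $2^{\Theta(n)}$ when $p$ is proportional to $n$. The slow instances use the standard initialization, have no ties, and have rational coordinates with polynomially many bits. We also show that predicting the final segmentation is PSPACE-hard when $m=1$ and $d$ is part of the input.

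**Keywords:** segmentation, PCA, alternating minimization, worst-case analysis

## 1 Introduction

A long multidimensional sequence can be simplified along time, by cutting it into a few homogeneous segments, or across its coordinates, by describing it with a few basis vectors. The *basis segmentation problem* of Bingham, Gionis, Haiminen, Hiisilä, Mannila and Terzi [4] asks for both at once. Either half is easy when the other is fixed. PCA gives the best basis for a segmentation, and dynamic programming [3] gives the best segmentation for a basis.

The algorithm Seg-PCA-DP of [4] segments the data in the full space, computes a basis, and segments again. Its authors note that the last two steps can be repeated for as long as the error falls. Each round is cheap, but they give no bound on the number of rounds.

**Example.** Cut the sequence $(1,0),(2,0),(3,\varepsilon),(4,0),(5,0)$ into two segments, where $\varepsilon>0$ is small. With the basis vector $(1,0)$, the middle point can join either side at the same cost. A slight upward tilt of the basis sends it to the right, and a slight downward tilt sends it to the left. Its choice changes the segment means, and these determine the next tilt. The boundary is thus a switch that both reads the basis and moves it. A longer sequence can hold many switches, which communicate through the basis they share. □

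We ask how long such an exchange can go on. The answer depends on $p=m(d-m)$, the number of degrees of freedom of an $m$-dimensional subspace of $\mathbb R^d$. For $n\ge1024p$, with lexicographic tie-breaking and no restriction on $k$, the worst case is $(n/p)^{\Theta(p\log(n/p))}$ rounds. So the iteration is superpolynomial already for one basis vector in the plane. It is nevertheless quasi-polynomial in every fixed dimension, unlike the $k$-means method. In unbounded dimension it can carry out any polynomial-space computation.

The lower bounds concern the iteration run to the end in exact arithmetic. Individual rounds in our instances improve the error by very small amounts.

Section 2 reviews earlier work and Section 3 defines the iteration. The two bounds are proved in Section 4. Section 5 treats the prediction of the output, and Section 6 lists open problems.

## 2 Related work

Bingham et al. [4] prove that one round gives a 5-approximation. We know of no earlier bound on the number of rounds beyond the one obtained by counting all segmentations.

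The corresponding question is well studied for the $k$-means method. Arthur and Vassilvitskii [1] gave a superpolynomial lower bound, and Vattani [15] an exponential one in the plane. Both use components that restart one another, as we do. Roughgarden and Wang [14] showed that predicting the output is PSPACE-complete. For symmetric threshold networks, Goles and Olivos [9] constructed exponentially long runs, and Orponen [12] used a long run as a clock for general computation. Section 5 borrows this idea.

Closest to our technique is work on parametric shortest paths. With one parameter, the shortest path changes $n^{O(\log n)}$ times (Gusfield [10]), and this is tight (Carstensen [5], Mulmuley and Shah [11]) even in planar graphs (Gajjar and Radhakrishnan [7]). For several parameters see [7], and the account in [13] of work by Chillara, Gajjar and Raja. Duy et al. [6] apply parametric dynamic programming to change points. Our upper bound combines Gusfield's halving with the layer-by-layer counting of Bartlett, Maiorov and Meir [2]. Lemma 4.3 adapts the recursion of [5, 7, 11].

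The parametric lower bounds provide many solutions that are each optimal for some parameter value. In our setting PCA chooses the next parameter value, and it may skip those solutions or stop among them. The main task is to make PCA pass through them, with the numbers of solutions for the $p$ parameters multiplying.

## 3 Problem definition

Let $X$ be the $n\times d$ matrix whose rows are the points of the sequence. For a segmentation $\mathcal S$ into $k$ nonempty intervals, let $P_{\mathcal S}$ be the orthogonal projection of $\mathbb R^n$ that replaces each entry by the mean of its segment. Put $G(\mathcal S)=X^TP_{\mathcal S}X$.

We represent a basis by the orthogonal projection $Q$ onto its span. The best representative of a segment is its projected mean, so the reconstruction error is
$$E(\mathcal S,Q)=\|X\|_F^2-\operatorname{tr}\big(Q\,G(\mathcal S)\big)=\|X(I-Q)\|_F^2+\|(I-P_{\mathcal S})XQ\|_F^2. \tag{3.1}$$

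The iteration of [4, Section 4.4] starts from a $k$-segmentation $\mathcal S_0$ minimizing $E(\mathcal S,I)$. Round $t=1,2,\dots$ has two parts.

- **PCA:** choose a rank-$m$ projection $Q_t$ minimizing $E(\mathcal S_{t-1},Q)$. Its range is spanned by $m$ leading eigenvectors of $G(\mathcal S_{t-1})$.
- **DP:** choose a $k$-segmentation $\mathcal S_t$ minimizing $E(\mathcal S,Q_t)$.

The iteration stops after the first round $t\ge2$ with $E(\mathcal S_t,Q_t)=E(\mathcal S_{t-1},Q_{t-1})$. Among tied segmentations it takes the one whose list of boundaries is lexicographically first. Ties in PCA may be broken arbitrarily.

**Problem 1.** *For $1\le m<d$, determine the largest number $T(n,d,m)$ of rounds, over all sequences of at most $n$ points in $\mathbb R^d$ and all $k$.*

Throughout, $p=m(d-m)$, logarithms are binary, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

## 4 The bounds

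**4.1 Building blocks.** We use two standard facts.

(F1) A list of $s$ real polynomials of degree at most $D$ in $q\le s$ variables takes at most $(8eDs/q)^q$ sign patterns in $\{-,0,+\}^s$. This is Warren's bound [16], in the form given in [8].

(F2) Suppose a symmetric matrix is within $\delta<1/2$, in spectral norm, of a rank-$m$ orthogonal projection. Then its leading $m$-dimensional eigenspace is unique, and the projection onto this space is within $\delta$ of the matrix. Indeed, by Weyl's inequality, $m$ eigenvalues are within $\delta$ of 1 and the others are within $\delta$ of 0.

The lower bound is built in an intermediate model. Let $\kappa\ge2$ be even. A word $w\in\{0,1\}^\kappa$ is *balanced* if it has $\kappa/2$ ones. A function of $w$ is *additive* if it has the form
$$\sum_{\ell=1}^{\kappa}\varphi_\ell(w_1+\dots+w_\ell)$$
for tables $\varphi_\ell$ of rational numbers. Every rational affine function of the bits is additive.

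A *gadget* is a pair $(a,b)$ of additive functions. On input $x\in\mathbb R$ it selects a balanced word minimizing $a(w)-2xb(w)$, and outputs $b(w)$. Gadgets can be shifted and rescaled. If $(a,b)$ has output $f(x)$ and $c>0$, then
$$\big(c^2(a-2c'b),\ c(b+c'')\big)\quad\text{has output}\quad c\big(f(x/c+c')+c''\big). \tag{4.2}$$
An *idle* gadget has $b=0$ and a linear $a$ whose only minimizer is $1010\cdots10$.

A *network* consists of $M$ gadgets $(a_g,b_g)$ with a common word length. Each has a *direction* $D_g$, a rational $m\times(d-m)$ matrix. The state of the network is a matrix $\Lambda$ of the same size, initially zero. In each step $t=0,1,\dots$, gadget $g$ receives the input $\langle D_g,\Lambda\rangle$ and selects a word $w_g$, and the state becomes
$$\sum_g b_g(w_g)D_g .$$

The network is *strict* if every minimizer in this run is unique. It is *admissible* if $M\ge d-m$ and $D_g=u_gv_g^T$ for rational vectors with $\|u_g\|=1$, such that $\sum_g u_gu_g^T$ is a multiple of the identity.

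**4.2 Overview of the results.** Our main result answers Problem 1 up to the constant in the exponent.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all $1\le m<d$ and $n\ge1024p$,*
$$2^{\,p\lfloor\frac1{10}\log(n/p)\rfloor^2}\ \le\ T(n,d,m)\ \le\ 2^{\,Cp\log^2(n/p)}.$$
*The lower bound holds for rational sequences of bit length polynomial in $n$ on which no tie occurs.*

The upper bound is proved in Section 4.3. The lower bound has three parts.

- The iteration can simulate every strict admissible network (Section 4.4).
- A gadget of size $2^{O(h)}$ can read $h$ digits of $h$ bits each from its input (Section 4.5).
- Such gadgets turn the $p$ entries of $\Lambda$ into $p$ nested loops (Section 4.6).

**4.3 The upper bound.** We count the segmentations that DP can return as $Q$ ranges over all rank-$m$ projections.

If $m\le d/2$, write $Q=VV^T$ with $V\in\mathbb R^{d\times m}$. Otherwise write $Q=I-VV^T$ with $V\in\mathbb R^{d\times(d-m)}$. In both cases, the error of any fixed segmentation of an interval is a polynomial of degree at most 2 in at most $2p$ variables.

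Split the boundary positions $0,\dots,n$ into $p$ windows of at most $\nu=\lceil(n+1)/p\rceil$ consecutive positions. A *local problem* asks for the lexicographically first optimal way to place $j$ segments between two positions of one window. There are at most $p\nu^3$ local problems. The part of a lexicographically first optimum between two of its boundaries is again a lexicographically first optimum, since otherwise we could replace it.

The solutions with $j=1$ do not depend on $Q$. Fix the solutions of all local problems with $j\le2^{i-1}$, and consider a problem with $2^{i-1}<j\le2^i$. Its solution is one of at most $\nu$ fixed candidates, one for each position of the boundary after segment $\lfloor j/2\rfloor$. The signs of the differences between the candidates' errors determine which one it is.

All problems of this stage are therefore settled by the signs of at most $p\nu^5$ quadratic polynomials. By (F1), they have at most $(8e\nu^5)^{2p}$ joint outcomes. There are $\lceil\log\nu\rceil$ stages.

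The full segmentation is determined by the local solutions together with the first boundary, the last boundary and the number of boundaries in each window. So DP can return at most
$$(\nu^3+1)^p(8e\nu^5)^{2p\lceil\log\nu\rceil}=2^{O(p\log^2(n/p))}$$
segmentations.

Finally, let $E_t=E(\mathcal S_t,Q_t)$. Then $E_{t+1}\le\min_QE(\mathcal S_t,Q)\le E_t$, and $E_t$ decreases strictly before the last round. Hence no segmentation is returned more than twice before the last round. This proves the upper bound. □

**4.4 From networks to sequences.** As in the example of Section 1, equally spaced points on a line have many optimal segmentations. We use one such line for each gadget.

**Lemma 4.1.** *Given a strict admissible network, one can compute in polynomial time an integer $k$ and a rational sequence of at most $2M\kappa^2$ points in $\mathbb R^d$ with the following properties. The sequence has one block for each gadget. If gadget $g$ selects $w$ in step $t$, then $\mathcal S_t$ cuts block $g$ into segments of lengths $\kappa+w_1,\dots,\kappa+w_\kappa$. No tie occurs, and the iteration does not stop while the selected words are changing.*

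*Proof.* Let $n_0=\kappa^2+\kappa/2$ and $\psi(\ell)=(\ell^3-\ell)/12$. Thus $\psi(\ell)$ is the error of one segment consisting of $\ell$ consecutive integers. Take an integer $\Omega>0$ with $\Omega^2/2\ge M\kappa\psi(\kappa+1)+1$, and put $z=(\Omega+1,\dots,\Omega+n_0)$.

For a balanced word $w$, let $P_w$ be the averaging projection for the lengths $\kappa+w_1,\dots,\kappa+w_\kappa$. The norm $\|P_wz\|$ does not depend on $w$. By admissibility,
$$\|P_wz\|^2\sum_gu_gu_g^T=\Gamma I$$
for a rational $\Gamma>0$. Lemma 4.2 below gives rational vectors $\xi_g,\eta_g$ such that, for every balanced $w$,
$$\langle P_wz,\xi_g\rangle=-a_g(w)/2,\qquad \langle P_wz,\eta_g\rangle=b_g(w).$$

Negate pairs $(u_g,v_g)$ as needed so that $\langle u_g,u_{g+1}\rangle\le0$. Choose a rational $H$ slightly below $\sqrt\Gamma$, and put $\varepsilon=\Gamma-H^2$. Block $g$ consists of the points
$$\big((z_i+\varepsilon^3\xi_{g,i})\,u_g,\ \ \varepsilon^2\eta_{g,i}\,v_g\big)\in\mathbb R^m\times\mathbb R^{d-m},\qquad i=1,\dots,n_0 .$$
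For $j=1,\dots,d-m$, insert the single point $(0,He_j)$ after block $j$. Let $k=M\kappa+d-m$.

Call a segmentation *regular* if it isolates the inserted points and cuts each block according to a balanced word. The constants in the $O(\cdot)$ terms below depend on the network but not on $\varepsilon$.

*Only regular segmentations matter.* Let $X_0$ be the sequence with block points $(z_iu_g,0)$ and with the inserted points moved to the origin. In $X_0$, a segment that extends past either end of a block contains two points at distance at least $\Omega$. It therefore costs at least $\Omega^2/2$.

If there is no such segment, the blocks contain $M\kappa$ segments of average length $\kappa+1/2$, and the cost is the sum of $\psi$ over their lengths. By strict convexity this sum is least exactly when every length is $\kappa$ or $\kappa+1$. Since $(\kappa-1)(\kappa+1)<n_0<(\kappa+1)\kappa$, each block then has $\kappa$ segments, and the segmentation is regular. The values of $\psi$ are multiples of $1/2$, so on $X_0$ every irregular segmentation loses by at least $1/2$.

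If $Q=\operatorname{diag}(I_m,0)+O(\varepsilon)$, then $XQ=X_0+O(\varepsilon)$. By (3.1), DP then returns a regular segmentation when $\varepsilon$ is small. The same holds for $Q=I$, because the last $d-m$ coordinates add a nonnegative cost to every segmentation and only $O(\varepsilon^4)$ to a regular one.

*Comparing regular segmentations.* For a regular $\mathcal S$ with words $w_g$, put
$$A(\mathcal S)=\sum_g a_g(w_g)u_gu_g^T,\qquad \Lambda(\mathcal S)=\sum_g b_g(w_g)D_g,$$
and let $G_0=\operatorname{diag}(\Gamma I_m,(\Gamma-\varepsilon)I_{d-m})$. Expanding $X^TP_{\mathcal S}X$ gives
$$G(\mathcal S)=G_0+\begin{pmatrix}-\varepsilon^3A(\mathcal S)&\varepsilon^2\Lambda(\mathcal S)\\ \varepsilon^2\Lambda(\mathcal S)^T&0\end{pmatrix}+O(\varepsilon^4). \tag{4.3}$$

Write $\Lambda=\Lambda(\mathcal S)$. The matrix $(G(\mathcal S)-(\Gamma-\varepsilon)I)/\varepsilon$ is within $O(\varepsilon^2)$ of the projection onto $\{(x,\varepsilon\Lambda^Tx):x\in\mathbb R^m\}$. By (F2), PCA applied to $\mathcal S$ has the unique answer
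$$Q=\begin{pmatrix}I&\varepsilon\Lambda\\ \varepsilon\Lambda^T&0\end{pmatrix}+O(\varepsilon^2).$$
For any regular $\mathcal S'$, with words $w'_g$, Equations (3.1) and (4.3) now give
$$E(\mathcal S',Q)=\|X\|_F^2-\operatorname{tr}(QG_0)+\varepsilon^3\sum_g\Big(a_g(w'_g)-2\langle D_g,\Lambda\rangle\, b_g(w'_g)\Big)+O(\varepsilon^4). \tag{4.4}$$
For $Q=I$, the same formula holds with $\Lambda=0$.

The sum in (4.4) is what the network minimizes in state $\Lambda$. Its distinct values differ by at least $2^{-\mathrm{poly}}$, and all implicit constants are at most $2^{\mathrm{poly}}$, where the polynomials are in the bit length of the network. So an $H$ with polynomially many bits makes $\varepsilon$ small enough for all these comparisons at once.

By strictness and induction on $t$, the segmentation $\mathcal S_t$ is the unique optimum and corresponds to step $t$. If $t\ge2$ and $\mathcal S_t\ne\mathcal S_{t-1}$, uniqueness gives
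$$E(\mathcal S_t,Q_t)<E(\mathcal S_{t-1},Q_t)\le E(\mathcal S_{t-1},Q_{t-1}),$$
so the iteration continues. □

**Lemma 4.2.** *For every additive $F$ one can compute in polynomial time a rational vector $\eta$ with $\langle P_wz,\eta\rangle=F(w)$ for all balanced $w$.*

*Proof.* Replace $01$ by $10$ at positions $\ell,\ell+1$ of a balanced word, and let $j<\kappa/2$ be the number of ones before position $\ell$. Then $F$ changes by $\varphi_\ell(j+1)-\varphi_\ell(j)$. The vector $P_wz$ changes by
$$(\underbrace{\tfrac12,\dots,\tfrac12}_{\kappa},\,-\kappa,\,\underbrace{\tfrac12,\dots,\tfrac12}_{\kappa}),$$
placed just after coordinate $(\ell-1)\kappa+j$. Both changes depend only on $(\ell,j)$.

Different pairs $(\ell,j)$ give vectors with different first nonzero coordinates, so these vectors are linearly independent. Each has coordinate sum zero. They therefore stay independent when we add $P_{w^0}z$ for one balanced word $w^0$, since its sum is positive.

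We can thus solve for an $\eta$ that gives the right value at $w^0$ and the right change under every swap. Swaps connect all balanced words. □

**4.5 Reading digits.** Fix integers $h\ge1$ and $R\ge2$, and put
$$W=2\cdot3^{h-1},\qquad \kappa=RW,\qquad K=300h^2R^2W^4,\qquad \beta_l=4K^{h-l}\quad(1\le l\le h).$$
Define the *digits* of a real number $x$ by $N_0(x)=0$ and
$$r_l(x)=\#\big\{\tau\in\{1,\dots,R\}:\ x>N_{l-1}(x)+(\tau-\tfrac12)\beta_l\big\},\qquad N_l(x)=N_{l-1}(x)+r_l(x)\beta_l .$$
The numbers compared with $x$ here are the *thresholds of level $l$*. We call $x$ *clear to depth $i$* if it is at distance at least $\beta_l/12$ from the thresholds of each level $l<i$, and differs from those of level $i$.

**Lemma 4.3.** *Let $i\le h$ and let $\theta_1,\dots,\theta_i\in[\frac1{12h},1]$ be rational. There is a gadget with word length $\kappa$ which, on every input $x$ that is clear to depth $i$, has a unique minimizer and outputs $\sum_{l\le i}\theta_l\beta_lr_l(x)$.*

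*Proof.* We form a string of *letters*, each with a level and a sign. Start with $i^+i^-$. In stages $l=i-1,\dots,1$, replace every letter $e$ currently present by $l^+\,e\,l^-$. The final string has at most $W$ letters, and each level has equally many letters of each sign.

Give each letter $e$ bits $\omega_{e,1},\dots,\omega_{e,R}$, and call their sum $\rho_e$ its *value*. The word $w$ lists these bits letter by letter, complemented for negative letters. If $i<h$, pad the word to length $\kappa$ with further bits, which a linear term in $a$ forces to be $1010\cdots10$.

The *register* at a gap in the string is the signed sum of the values before it. It differs from a prefix sum of $w$ by a constant, and its absolute value is at most $RW$.

Let $e$ have level $l(e)>l$, and consider the three letters $l^+\,e\,l^-$ formed from $e$ at stage $l$. Later stages expand them into three consecutive substrings. Let $\zeta_0,\dots,\zeta_3$ be the registers at the four ends of these substrings, and define
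$$\pi_{e,l}=\operatorname{sign}(e)\,(\zeta_0^2-\zeta_1^2+\zeta_2^2-\zeta_3^2).$$
This function is additive, and $|\pi_{e,l}|\le2R^2W^2$.

Suppose that, for every $l'\le l$, all letters of level $l'$ have a common value $r_{l'}$. The letters added after stage $l$ then cancel within each substring. The register moves by $r_l$, by $\operatorname{sign}(e)\rho_e$ and by $-r_l$, so
$$\pi_{e,l}=2r_l\rho_e. \tag{4.5}$$

Let $\gamma_e$ be $\theta_{l(e)}$ divided by the number of letters of level $l(e)$, so that $\frac1{12hW}\le\gamma_e\le1$. Apart from the padding term, define
$$a=\sum_e\gamma_e\beta_{l(e)}\Big(\sum_{\tau=1}^R(2\tau-1)\beta_{l(e)}\,\omega_{e,\tau}+\sum_{l<l(e)}\beta_l\,\pi_{e,l}\Big),\qquad b=\sum_e\gamma_e\beta_{l(e)}\rho_e .$$

Take a minimizer of $a-2xb$ over all words, balanced or not. We show by induction on $l$ that each letter of level $l$ has $\omega_{e,\tau}=1$ exactly for $\tau\le r_l(x)$. Assume this for the levels below $l$, and let $e$ have level $l$. By (4.5), whatever its bits are, $e$ contributes
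$$2\gamma_e\beta_l\sum_\tau\omega_{e,\tau}\Big(N_{l-1}(x)+(\tau-\tfrac12)\beta_l-x\Big).$$
Correcting a wrong bit of $e$ lowers this contribution strictly, and by at least $\beta_l^2/(72hW)$ if $l<i$.

For another letter $e'$, the terms $\pi_{e',l'}$ with $l'<l$ do not change, again by (4.5). This leaves the terms with $l\le l'<l(e')$, and there are none if $l=i$. Otherwise there are at most $hW$ of them, each with coefficient at most $\beta_l^2/K$. Together they change by at most
$$hW\cdot4R^2W^2\cdot\beta_l^2/K=\beta_l^2/(75hW).$$
The correction would thus improve the minimizer, so no bit is wrong.

The minimizer is therefore unique. It is balanced, because positive and negative letters pair up within each level, and its output is as claimed. □

**4.6 Nested counters.** Put $\mu_i=R(\beta_{i+1}+\dots+\beta_h)$ and $U=\mu_0+1$. The choice of $K$ gives
$$\mu_i+1+\beta_{i+1}/2\le\beta_i/100\qquad(1\le i<h). \tag{4.6}$$

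Each counter will move along a finite set of numbers, the *track*. For $r\in\{0,\dots,R\}^{h-1}$ write $N_i=\sum_{l\le i}r_l\beta_l$. The track contains the *ordinary points*
$$N_{h-1}+s,\qquad s=1,\dots,4R+1.$$
If some digit of $r$ is below $R$, and $r_i$ is the last such digit, the track also contains the *carry point*
$$N_{h-1}+4R+1+\tfrac23\beta_i=N_i+\mu_i+1+\tfrac23\beta_i.$$
The next track point after it is $N_i+\beta_i+1$. In increasing order, the track runs from 1 to $U$.

Ordinary points with $s\equiv3\pmod 4$ are *waiting points*. There are $R(R+1)^{h-1}\ge R^h$ of them. The *signal* $\sigma$ of a track point is $-1$ at ordinary points with $s\equiv2$, is $+1$ at those with $s\equiv0$, and is 0 elsewhere.

List the entries of $\Lambda$ as $\lambda_1,\dots,\lambda_p$, row by row, reversing every second row. Consecutive entries then share a row or a column. Let $\mathbf e_\alpha$ be the matrix unit of entry $\alpha$, and put
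$$y_\alpha=(12U)^\alpha\lambda_\alpha,\qquad \delta=\frac5{144U},\qquad(\chi_1,\chi_2,\chi_3,\chi_4)=(-1,1,1,-1).$$

Counter $\alpha$ consists of $h+3$ gadgets from Lemma 4.3. Each uses the weight $\theta_l=\frac1{3(h+3-l)}$ at every level $l$ before its last one.

- For $1\le i<h$, *carry gadget* $i$ has depth $i$, last weight $2/3$ and direction $\mathbf e_\alpha$. It reads the digits of $y_\alpha+\beta_i/2-\mu_i-\frac12$.
- For $1\le j\le4$, *step gadget* $j$ has depth $h$, last weight $1/4$ and direction $\mathbf e_\alpha+\frac5{12}\chi_j\mathbf e_{\alpha+1}$. The constant $1/4$ is added to its output. It reads the digits of
$$y_\alpha+\tfrac52-j+\chi_j\delta y_{\alpha+1}\quad(j\ne3),\qquad\quad y_\alpha-1+\delta\big(y_{\alpha+1}-U+\tfrac12\big)\quad(j=3).$$

In the last counter, all four step gadgets instead have direction $\mathbf e_p$ and read $y_p+\frac52-j$.

We realize these readings by (4.2) with $c=(12U)^{-\alpha}$, and we quote outputs before multiplication by $c$. Let $o_\alpha$ be the total output of counter $\alpha$ in a step. The new value of $y_\alpha$ is then
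$$o_\alpha+5U\sum_{j=1}^4\chi_j\cdot(\text{output of step gadget $j$ of counter }\alpha-1), \tag{4.7}$$
where the sum is absent for $\alpha=1$. At level $l<h$, carry gadget $l$ has weight $2/3$, and the $h+3-l$ deeper gadgets share the remaining $1/3$.

**Lemma 4.4.** *This network is strict. After every step, each $o_\alpha$ is a track point and $y_\alpha=o_\alpha+5U\sigma(o_{\alpha-1})$, where $\sigma(o_0)=0$. After step 0 all $o_\alpha$ equal 1. Each later step applies the following rules simultaneously.*

1. *If $\sigma(o_{\alpha-1})=-1$, then $o_\alpha$ becomes $1$.*
2. *If $\sigma(o_{\alpha-1})=+1$, then $o_\alpha$ becomes $U$.*
3. *Otherwise $o_\alpha$ moves to the next track point, with two exceptions. It stays if it equals $U$. It also stays if it is a waiting point, $\alpha<p$ and $o_{\alpha+1}\ne U$.*

*Proof.* We use induction on the steps. In each case we check that the inputs are clear, find the new $o_\alpha$, and check that the $\chi$-weighted sum of the step outputs equals its signal. Equation (4.7) then gives the formula for the state.

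By the induction hypothesis, the terms containing $\delta$ have absolute value at most $6U\delta<1/4$. So a gadget of depth $i$ reads a number within $\beta_i/2$ of $y_\alpha$.

*Nonzero signal.* If $\sigma(o_{\alpha-1})=-1$, then $y_\alpha\le-4U$ and every digit read is 0. If $\sigma(o_{\alpha-1})=+1$, then $y_\alpha\ge5U$ and every digit read is $R$. In both cases the inputs are clear and the weighted sum is zero. The total output is $1$ or $U$, respectively.

*Ordinary point.* Let $y_\alpha=N_{h-1}+s$. We include step 0 here, with $r=0$ and $s=0$. Since $0\le y_\alpha-N_l\le\mu_l+1$, inequality (4.6) shows that every gadget reads $r_l$, with the required margin, at each level $l$ before its last one.

At its last level, carry gadget $i$ reads $r_i+1$ if $r_i<R$ and $y_\alpha-N_i>\mu_i+\frac12$. Otherwise it reads $r_i$. There is no tie, since $y_\alpha-N_i$ is an integer. The first case occurs exactly when $s=4R+1$ and $r_i$ is the last digit below $R$.

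Step gadget $j$ passes its $\tau$th threshold of level $h$ exactly when $s\ge4(\tau-1)+j$. The one exception is $j=3$, $\alpha<p$, $s=4\tau-1$. In that case $o_\alpha$ is a waiting point, so $y_{\alpha+1}=o_{\alpha+1}$, and the threshold is passed exactly when $o_{\alpha+1}=U$. Again there is no tie.

Let $s'$ be the sum of the last digits of the four step gadgets. Then $s'=s-1$ if the counter has to wait, and $s'=\min(s,4R)$ otherwise. The total output is $N_{h-1}+s'+1$, plus $\frac23\beta_i$ if carry gadget $i$ read $r_i+1$. This is rule 3.

The earlier digits and the constants cancel in the weighted sum. It therefore equals $0,-1,0,1$ for $s'\equiv0,1,2,3\pmod4$, which is the signal of the new point.

*Carry point.* Let $y_\alpha=N_i+\mu_i+1+\frac23\beta_i$. For $l<i$ we have $0\le y_\alpha-N_l\le\mu_l$, so every gadget that has level $l$ reads $r_l$ there, as before. Carry gadget $i$ receives $N_i+\frac76\beta_i+\frac12$ and reads $r_i+1$.

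Each deeper gadget receives a number within $\beta_i/100$ of $N_i+\frac23\beta_i$. It reads $r_i+1$ with margin greater than $\beta_i/12$. Its remainder is then negative, so its later digits are 0. The total output is $N_i+\beta_i+1$ and the weighted sum is zero, as required. □

**Lemma 4.5.** *During steps $0,\dots,2p-2$, the last counter takes no values other than 1 and 2. From the end of this period it runs from $1$ to $U$ at least $R^{h(p-1)}$ times, advancing one track point per step with $y_p=o_p$. Between and after these runs it rests at $U$.*

*Proof.* By Lemma 4.4, the vector $(o_1,\dots,o_p)$ begins
$$(1,\dots,1),\quad(2,\dots,2),\quad(3,1,\dots,1),\quad(3,2,\dots,2),\quad(3,3,1,\dots,1),$$
and it reaches $(3,\dots,3,1)$ at step $2p-2$.

From then on the following invariant holds: if $\alpha$ is the last counter not at $U$, then all earlier counters are at waiting points. Indeed, in such a state the earlier counters stay and counter $\alpha$ advances. The later counters remain at $U$, except that counter $\alpha+1$ returns to 1 when counter $\alpha$ advances to a waiting point.

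The counters thus form nested loops. The last one makes a full run for every choice of waiting points of the other $p-1$. □

*Proof of the lower bound in Theorem 4.1.* We first make the network admissible. A direction contained in row $i$ has $u_g=e_i$. The remaining directions belong to the four step gadgets at the end of each row $i<m$, and they have $u_g=(12e_i\pm5e_{i+1})/13$.

For each of the latter, add an idle gadget with $u_g=(5e_i\mp12e_{i+1})/13$. Also add four idle gadgets with $u_g=e_1$. Then
$$\sum_gu_gu_g^T=\big((d-m)(h+3)+4\big)I,$$
and taking traces gives $d-m\le M\le p(h+7)$.

Take $h=\lfloor\frac1{10}\log(n/p)\rfloor\ge1$ and $R=2^h$, so that $\kappa\le6^h$. Lemma 4.1 gives a sequence of at most
$$2p(h+7)36^h\le2^{10h}p\le n$$
points. The network has bit length polynomial in $n$, and hence so does the sequence.

Each run of the last counter takes at least $R^h$ steps. By Lemma 4.5, the selected words change in at least $R^{hp}=2^{ph^2}$ steps. Each of these steps is a round of the iteration. □

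## 5 Predicting the output

For $m=1$, deciding whether some basis segmentation meets a given error bound is in NP: guess $\mathcal S$ and compare the largest eigenvalue of $G(\mathcal S)$ with a rational number. Predicting what the iteration finds is harder, unless NP = PSPACE.

**Theorem 5.1.** *Let $m=1$ and let $d$ be part of the input. Given a rational sequence, an integer $k$ and a position, it is PSPACE-hard to decide whether the final segmentation has a boundary at that position. This holds even for instances on which no tie occurs.*

*Proof.* Take a deterministic polynomial-space machine that always halts, together with an input. Encode its configurations by $B$ bits so that the initial one is all zeros. Arrange that halting configurations are their own successors and have first bit 1 exactly when they accept.

The successor map is computed by a polynomial-size circuit with layers $0,\dots,L$, where $L\ge3$. Each gate is the OR or the NOR of one or two gates of the preceding layer. Identify layer $L$ with layer 0.

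We build a network from *threshold gadgets*, which have $\kappa=2$, $a=2\theta w_1$ and $b=w_1$. Such a gadget outputs 1 on inputs above $\theta$ and 0 on inputs below $\theta$. Since $m=1$, adding enough idle gadgets makes any network admissible.

*The clock.* Use the counters of Section 4.6 on $q=B+1$ coordinates, with $h=1$ and $R=L$. For $h=1$, each step gadget can be replaced by $R$ threshold gadgets, shifted and rescaled by (4.2). The last counter then has one gadget for each $s=1,\dots,4R$, which fires when $y_q>s-\frac12$.

Add one *memory coordinate* for each gate and each wire. Let $f(0),\dots,f(4R)$ be rational vectors in these coordinates, to be chosen below, with $f(s)=0$ unless $3\le s<4R$. Let $c$ be the scale factor of the last counter, and add $(f(s)-f(s-1))/c$ to the direction of its gadget $s$. By telescoping, the clock now adds the *control* $f(y_q)$ to the next state if $3\le y_q<4R$, and adds nothing to the memory otherwise.

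The memory coordinates are bounded independently of $c$. They disturb the inputs of the last counter by $O(1/c)$, whereas its margins are at least $c/2$. We rescale the whole clock by a sufficiently large factor of polynomial bit length, so that its run is unchanged. By Lemma 4.5, it issues the controls $f(3),\dots,f(4R-1)$ in order, in at least $R^{B}\ge2^B$ complete passes.

*The memory.* Let $J\ge3$ exceed the number of wires at every gate. Gate $g$ gets a threshold gadget with threshold $J$. Its direction has entry $J$ in the coordinate of $g$, entry $-1$ on the wires entering $g$ if $g$ is a NOR gate, and entry $+1$ on all other wires at $g$.

We use controls that vanish on the wire coordinates. Let $b_g$ be the previous output of gate $g$, and let $f_g$ be its entry in the control. Its input is
$$(J^2+\deg g)\,b_g+\sum_{g'\text{ adjacent to }g}\pm b_{g'}+Jf_g,$$
where a wire has the minus sign exactly when it enters a NOR gate. This gives three operations, none of which produces a tie.

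- *Hold.* With $f_g=0$, the gate keeps its value.
- *Clear.* With $f_g=-2J$, its value becomes 0.
- *Write.* Suppose that $g$ and all gates of the next layer have value 0. Take $Jf_g=J-\frac12$ for an OR gate and $Jf_g=J+\frac12$ for a NOR gate. Then $g$ takes the value that the circuit computes from the preceding layer.

Let the controls of one pass write layer 1, clear layer 0, write layer 2, clear layer 1, and so on. The pass ends by writing layer $L=0$ and clearing layer $L-1$. All other gates hold. This needs $2L\le4R-3$ controls.

Just before a layer is written, only the preceding layer can be nonzero. As $L\ge3$, the condition for writing is met. Each pass therefore performs one step of the machine.

After $2^B$ passes, layer 0 holds the halting configuration. So in the final state, the gadget of its first bit selects $10$ if the machine accepts and $01$ if it rejects. By Lemma 4.1, the machine accepts exactly when the final segmentation has a boundary after the third point of that gadget's block. The whole construction takes polynomial time. □

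## 6 Conclusions

For $n\ge1024\,m(d-m)$, with lexicographic tie-breaking and unrestricted $k$, we have determined the worst-case number of rounds of iterated Seg-PCA-DP up to a constant factor in the exponent. Each of the $p$ degrees of freedom of the basis can act as a counter with $\Theta(\log^2(n/p))$ bits, and the counters can be nested.

The stopping rule matters. The first round is within a factor 5 of the optimum [4], so stopping as soon as a round removes less than a fraction $\delta$ of the error takes $O(1/\delta)$ rounds. Our results show that this tolerance cannot be dropped without losing polynomial running time, even in the plane.

Two questions remain open. Our sequences use many segments, and we do not know the worst case when $k$ is very small compared with $n$. They also depend on finely tuned near-ties. Is the expected number of rounds polynomial after a small random perturbation of the data?
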